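\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

\title{\bf The corruption of moral sentiments:\\ inequality and reciprocity in the pursuit of happiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\it homo-felix} draws happiness from her payoff, her status and the happiness of her neighbors, and she chooses whom to care about. It has been proposed that such individuals cooperate once general well-being is high enough. We show that, for mutual help, this fails in large unequal societies. Two neighbors help each other only if they lie on a loop of care. Suppose that attitudes are freely chosen, that the network is connected with bounded degrees, that payoffs and marginal costs of caring are bounded, and that statuses are independent draws from a positive distribution with unbounded support. We prove that the fraction of individuals on a loop tends to zero as the population grows and the capacity to care approaches its maximum. This holds in all equilibria of all such games, at every level of general well-being. For smooth costs and high statuses, even a bounded elite with an arbitrarily small net advantage removes a fixed share of reciprocity, if most people are far from it but within reach of its influence. We also determine, within a factor of ten on every connected network, the smallest deficit of mutual help that any attitudes can achieve. Attitudes confined to communities come within this factor at all sufficiently high statuses, however unequal.
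\end{abstract}

\begin{quote}
This disposition to admire, and almost to worship, the rich and the powerful, and to despise, or, at least, to neglect persons of poor and mean condition [\ldots] is, at the same time, the great and most universal cause of the corruption of our moral sentiments.

\rightline{[Adam Smith, The Theory of Moral Sentiments, sixth edition, 1790]}
\end{quote}

Adam Smith held that sympathy binds society together. In the last edition of his book he added a warning: we sympathize more readily with the fortunate, and this corrupts the sentiment on which society rests.

Princepe, Mazzarisi, Ak\c{c}ay, Levin and Marsili~\cite{felix} have proposed a model in which both ideas can be examined. Their {\it homo-felix} enjoys the happiness of her neighbors, and she gives each of them the weight that suits her own happiness best. They find that care tends to be directed upward and that spite requires low status. From two-player games and fully connected populations they draw a hopeful suggestion: a high enough general level of well-being can secure cooperation without a Leviathan. Whether this holds in a large society, where each person deals with only a few others, was left open.

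This paper answers the question for mutual help. Let $\bar p<1$ be the {\it capacity to care}, that is, the largest total weight that an individual can place on others. Nearly complete mutual help requires $\bar p$ close to one. But in that regime the influence of a privileged individual extends to distances of order $1/(1-\bar p)$. People then care about the neighbors who connect them to the privileged, and those neighbors do not care back.

Our main result, Proposition~\ref{prop:main}, shows that this effect prevails. Under the assumptions listed in the abstract, almost nobody lies on a happiness feedback loop. Almost no pair of neighbors then cooperates in a prisoner's dilemma, however large the ratio of benefit to cost. Adding a constant to everybody's status does not affect the bound. For the linear cost of caring used in the examples of Ref.~\cite{felix}, any continuous distribution of positive statuses has this effect, however narrow it is.

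Two further results identify the source of the failure. Proposition~\ref{prop:ceiling} determines how much mutual help a network can support at all. It shows that, at high statuses, inequality is harmless if attitudes are tied to suitable communities. Proposition~\ref{prop:elite} shows that, with free attitudes and smooth costs, a slightly privileged elite acts on the distant population like a reduction of $\bar p$ to a fixed value below one.

We first review earlier work and define the model. We then state the general results and apply them to specific costs and networks. The longer proofs are in the Appendices.

\section{Earlier work on interdependent happiness}

Utilities that depend on other utilities were studied by Bergstrom~\cite{bergstrom}, who gave conditions under which such a system defines ordinary benevolent preferences. Ray and Vohra~\cite{rayvohra} and Heifetz, Minelli and Polemarchakis~\cite{heifetz} proved welfare theorems for them: under regularity conditions, equilibria are Pareto optimal when people affect one another only through their welfare. A social dilemma has material externalities, so these theorems do not apply to it.

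Bourl\`es, Bramoull\'e and Perez-Richet~\cite{bourles1,bourles2} analyzed transfers on a fixed network of altruism. They showed in particular that insurance against arbitrary shocks is efficient when the ties of perfect altruism form a strongly connected graph. Our Proposition~\ref{prop:loop} is an elementary relative of this fact. Our concern is whether such loops survive when the weights are chosen. Rotemberg~\cite{rotemberg} lets agents choose their altruism, but as a commitment that changes the behavior of others. Hierarchies produced by rewiring appear in Ref.~\cite{bardoscia}, and Smith's warning has been formalized in other frameworks~\cite{alvarez,kan}. We know of no earlier theorem on the loops formed by {\it homo-felix} on general networks. Ref.~\cite{felix} does report a collapse of cooperation in a common good game when the cost of contributing exceeds $\bar p$. That collapse comes from too small a capacity to care, while ours occurs when the capacity is large.

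Proposition~\ref{prop:ceiling} is closest to the work of Hutchcroft, Rospuskova and Tamuz~\cite{hrt}. They showed that local communication permits nearly efficient coordination exactly on amenable (hyperfinite) networks, those that can be split into small communities by cutting few ties. Peretz and Kraizberg~\cite{peretz} sharpened their estimate and showed that, in that problem, communities are not optimal up to a constant factor. The same geometry appears here for a different reason, since information is complete and the obstacle lies in preferences. Like these authors, we build a partition by correlated sampling~\cite{broder,kleinberg}. In our case the objects sampled are whole trajectories of a random walk.

\section{Attitudes and loops: definitions}

A set $\mathcal N$ of $n\ge2$ individuals forms a connected undirected network. Individual $i$ has neighbors $\partial_i$ and degree $k_i=|\partial_i|$. Her payoff $\pi_i(\mathbf s)\ge0$ depends on her strategy and on those of her neighbors. Following Ref.~\cite{felix}, her happiness is
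\begin{equation}\label{eq:u}
u_i=[1-q_i(\vec p_i)]\,\pi_i(\mathbf s)+\sum_{j\in\partial_i}p_{i,j}u_j+h_i\,,
\end{equation}
where $h_i$ is her status. Her attitudes $\vec p_i$ belong to a set $\mathcal A_i$ that contains $0$ and is contained in the ball $\sum_{j\in\partial_i}|p_{i,j}|\le\bar p$, with $0<\bar p<1$. The cost of caring $q_i:\mathcal A_i\to[0,1]$ satisfies $q_i(0)=0$.

We call attitudes {\it free} if $\mathcal A_i$ is the whole ball, so that $i$ can devote her entire capacity to any neighbor. In this case we assume that $q_i$ does not increase when a coordinate is set to zero. The main example of Ref.~\cite{felix} has free attitudes and the {\it linear cost}
\begin{equation}\label{eq:linear}
q_i(\vec p_i)=\frac1{\bar p}\sum_{j\in\partial_i}|p_{i,j}|\,.
\end{equation}

Let $\hat P$ be the matrix of attitudes, let $\hat B=(1-\hat P)^{-1}$ have entries $b_{i,j}$, and write $\theta_i=1-q_i(\vec p_i)$. The solution of Eq.~\eqref{eq:u} is
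\begin{equation}\label{eq:sol}
u_i=\sum_j b_{i,j}(\theta_j\pi_j+h_j)\,.
\end{equation}
An {\it equilibrium} is a pair $(\mathbf s,\hat P)$ in which no individual can raise her happiness by changing her strategy alone or her attitudes alone. If some $\theta_i$ vanish, we resolve the resulting indifference among strategies as in Ref.~\cite{felix}, by making these factors positive and letting them tend to zero.

We write $i\to j$ if $p_{i,j}\ne0$, and we call a directed cycle of such arrows a {\it loop}. The weight of a path is the product of the $p$'s along it. For $i\ne j$, let $H_{i,j}$ be the total weight of the paths from $i$ that end at their first visit to $j$, and let $H_{i,i}=1$. Splitting paths at that visit gives
\begin{equation}\label{eq:H}
b_{i,j}=H_{i,j}b_{j,j}\,,\qquad \frac1{b_{i,i}}=1-\sum_jp_{i,j}H_{j,i}\,.
\end{equation}
If $\hat P\ge0$, then $H_{i,j}$ is the probability that a walk from $i$ visits $j$, where the walk steps according to $\hat P$ and stops with the remaining probability. Comparison with the matrix $(|p_{i,j}|)$ shows that in all cases $|H_{i,j}|\le\bar p$ for $i\neq j$, and hence $b_{i,i}>0$.

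We average over a random individual and a random neighbor of hers,
\[
\langle f\rangle=\frac1n\sum_{i}\frac1{k_i}\sum_{j\in\partial_i}f_{i,j}\,,
\]
and we define the {\it reciprocity} of a tie and of the society as
\begin{equation}\label{eq:rho}
\ell_{i,j}=H_{i,j}H_{j,i}=\frac{b_{i,j}b_{j,i}}{b_{i,i}b_{j,j}}\,,\qquad \rho=\langle|\ell|\rangle\le\bar p^{\,2}.
\end{equation}

To measure cooperation we use the {\it favor game}. Individual $i$ chooses an effort $s_{i,j}\in[0,1]$ for each neighbor, and
\begin{equation}\label{eq:favor}
\pi_i=1+\chi\sum_{j\in\partial_i}\left[s_{j,i}+\frac{1-s_{i,j}^2}{2}\right],\qquad\chi>0\,.
\end{equation}
Egoists choose $s_{i,j}=0$, while the total payoff is largest when all efforts equal one. The level of {\it mutual help} is $C=\langle s_{i,j}s_{j,i}\rangle$.

\section{General results}

We begin with two simple facts. The first explains why reciprocity is the quantity to study.

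\begin{proposition}\label{prop:loop}
Mutual help requires a loop. Two neighbors are both willing to pay $c>0$ in order to give $\beta>0$ to the other only if $\ell_{i,j}\ge(c/\beta)^2$. In the favor game, $s_{i,j}s_{j,i}\le|\ell_{i,j}|$. Hence $C\le\rho$, and $\rho$ is at most the fraction of individuals who lie on a loop.
\end{proposition}
\begin{proof}
Suppose that all $\theta_i$ are positive. By Eq.~\eqref{eq:sol}, $i$ chooses her strategy to maximize
\begin{equation}\label{eq:alpha}
\pi_i+\sum_{j\in\partial_i}\alpha_{i,j}\pi_j\,,\qquad\alpha_{i,j}=\frac{b_{i,j}\theta_j}{b_{i,i}\theta_i}\,.
\end{equation}
The costs cancel in the product $\alpha_{i,j}\alpha_{j,i}=\ell_{i,j}$. Individual $i$ pays $c$ only if $\alpha_{i,j}\ge c/\beta$, and in the favor game she chooses the point of $[0,1]$ closest to $\alpha_{i,j}$. This gives both inequalities. They do not involve the $\theta_i$, so they persist when some $\theta_i$ tend to zero. Finally, $\ell_{i,j}\ne0$ requires a path from $i$ to $j$ and a path back.
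\end{proof}

On a tie with $\ell_{i,j}=0$ help flows in at most one direction, so at least half of its surplus in the favor game is lost.

\begin{proposition}\label{prop:bellman}
In choosing her attitudes, an individual may take the happiness of others as given. That is, $\vec p_i$ maximizes $u_i$ if and only if, at the current values of the $u_j$, it attains the maximum in
\begin{equation}\label{eq:bellman}
u_i=h_i+\max_{\vec p\in\mathcal A_i}\Big\{[1-q_i(\vec p\,)]\pi_i+\sum_{j\in\partial_i}p_ju_j\Big\}\,.
\end{equation}
\end{proposition}
\begin{proof}
This is the policy improvement argument~\cite{howard}. Replace $\vec p_i$ by $\vec p_i{}'$, and let $g$ be the change of the expression in braces at the old $\mathbf u$. Subtracting the two versions of Eq.~\eqref{eq:u} gives $(1-\hat P')(\mathbf u'-\mathbf u)=g\,\mathbf e_i$. So $u_i'-u_i=b'_{i,i}\,g$ has the sign of $g$.
\end{proof}

With free attitudes, the favor game has an equilibrium whenever the costs are continuous, convex and smaller than one. Indeed, efforts then depend continuously on $\hat P$, and Kakutani's theorem applies to the maximizers in Eq.~\eqref{eq:bellman}. It also has one for the linear cost at high statuses, where the maximizers do not depend on the payoffs.

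For the main result we assume that attitudes are free and that, for some constants $\Pi$ and $L$:
\begin{itemize}
\item all payoffs are at most $\Pi$;
\item when $\vec p_i\ge0$, transferring the whole of $p_{i,j}$ to another neighbor raises $q_i$ by at most $Lp_{i,j}$.
\end{itemize}
The second condition holds for any cost with bounded derivatives on the non-negative attitudes, and for the power costs $q_i\propto\sum_j|p_{i,j}|^a$ with $a>0$. Costs need not be convex or the same for everybody. We set $\Delta=(1+L)\Pi$. For the linear cost \eqref{eq:linear} we set $\Delta=0$, and no bound on payoffs is needed.

\begin{proposition}\label{prop:main}
When attitudes are free, inequality removes the loops. Under the assumptions above, let all degrees be at most $D\ge2$, and let $h_i=h+\xi_i$, where $h>0$ and the $\xi_i\ge0$ are independent copies of a random variable $\xi$. Take $t\ge0$, $T>0$ and a positive integer $R<n$ such that $\bar p^{\,R}\,T>t+2\Delta$. Then each individual lies on no loop, in any equilibrium, outside an event of probability at most
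\begin{equation}\label{eq:main}
16D^3\Pr(\xi>t)+\exp\left[-\frac{R}{2D}\Pr(\xi\ge T)^2\right].
\end{equation}
In particular, fix $D$, $\Delta$ and the law of $\xi$, and suppose that either
\begin{itemize}
\item[i)] $\xi$ has unbounded support, or
\item[ii)] the cost is linear and $\xi$ has no atoms.
\end{itemize}
Then, as $n\to\infty$ and $\bar p\to1$ at any relative rate, the fraction of individuals on loops tends to zero in probability, and so do $\rho$ and $C$. The convergence is uniform over networks, games, equilibria and values of $h$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. When $\bar p$ is close to one, an ordinary individual owes much of her happiness to distant people of high status. She can then care only about neighbors who are happier than she is. On the other hand, happiness can fall by at most $\Delta$ over two consecutive arrows. A loop must therefore contain a large proportion of people of high status, and most individuals lie on no such cycle.

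Since $\rho\le\bar p^{\,2}$ always holds, it follows that no value of $\bar p$ brings these societies close to full reciprocity when they are large. Randomness is not essential to the effect. The same proof shows that one person can cause it, on a network of any degree and of diameter $\diam$:
\begin{equation}\label{eq:one}
\begin{gathered}
\text{if $\xi_x\le t$ for all $x\ne z$, and $\bar p^{\,\diam}\xi_z>2t+4\Delta$,}\\
\text{then nobody at distance three or more from $z$ lies on a loop.}
\end{gathered}
\end{equation}

To see how much is lost, we ask what the same network could achieve with other attitudes. Let $\mathcal G$ be a partition of $\mathcal N$ into communities, and let $G(i)$ be the community of $i$. Define
\[
\cut(\mathcal G)=\big\langle\mathbf 1[G(i)\ne G(j)]\big\rangle\,,\qquad
\size(\mathcal G)=\frac1n\sum_i\big(|G(i)|-1\big)\,,
\]
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\min_{\mathcal G}\big[\cut(\mathcal G)+\kappa\size(\mathcal G)\big]\,.
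\end{equation}
This is the ground state energy of a weighted constant Potts model, a standard criterion for community detection~\cite{traag}. Note that $\Phi(\kappa)\ge\kappa$ for $\kappa\le1$, because each individual either has all her ties cut or shares her community with someone.

\begin{proposition}\label{prop:ceiling}
The best attainable level of mutual help is set by the community structure of the network. For a given network and a given $\bar p$, let $C^*$ be the supremum of $C$ over all sets $\mathcal A_i$, costs, statuses and equilibria of the favor game. Then, for every $\kappa>0$,
\begin{equation}\label{eq:ceiling}
\frac{\Phi(\kappa)}{1+4\kappa/(1-\bar p)}\le1-C^*\le\Phi\big(2(1-\bar p)\big)\,.
\end{equation}
In particular $\frac15\Phi(1-\bar p)\le1-C^*\le2\Phi(1-\bar p)$.

The upper bound is met by a society in which each individual chooses only how much to care, and her care is divided in fixed proportions among her neighbors in her own community. This society depends only on the network and on $\bar p$. The bound holds in it for all statuses $h_i>\Pi/\bar p$, where $\Pi$ bounds the payoffs.
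\end{proposition}

The proof is in Appendix~\ref{app:ceiling}. It needs no bound on degrees, and the lower bound allows for spite. We also show there that the same society loses only $O(\Phi(1-\bar p))$ of payoff per person in every equilibrium of every smooth game with concave total payoff and suitably bounded externalities.

For costs other than the linear one, Proposition~\ref{prop:main} needs differences in status larger than $2\Delta$. Our last general result concerns smaller privileges. Call
\[
r_x(\vec p,\mathbf s)=h_x+[1-q_x(\vec p\,)]\pi_x(\mathbf s)
\]
the private reward of $x$. Given a connected set $Z$ of individuals, let $\bar r$ be the supremum of $r_x(\vec p,\mathbf s)$ over $x\notin Z$, over $\mathbf s$, and over $\vec p\ge0$ of total weight $\bar p$. We say that $Z$ is an {\it elite with advantage $\eta$} if its members can exceed $\bar r$ by $\eta$ on average while caring only about one another. Precisely, there must be a stochastic matrix supported on the ties within $Z$, with rows $\vec w_z$ and a stationary distribution $\nu$, such that
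\begin{equation}\label{eq:adv}
\sum_{z\in Z}\nu_z\,r_z(\bar p\,\vec w_z,\mathbf s)\ge\bar r+\eta\qquad\text{for all }\mathbf s\,.
\end{equation}

\begin{proposition}\label{prop:elite}
A small elite limits reciprocity throughout the society. Fix positive constants $L,\Pi,\bar h,\eta$, and let $K=L\Pi$. Consider a sequence of societies with free attitudes and $\bar p\to1$ in which:
\begin{itemize}
\item[i)] payoffs are at most $\Pi$, statuses lie in $(K,\bar h]$, and on the non-negative attitudes the costs are twice continuously differentiable, with first and second partial derivatives bounded by $L$ in absolute value;
\item[ii)] there is an elite $Z$ of bounded size with advantage $\eta$;
\item[iii)] $(1-\bar p)\diam\to0$, and all but a vanishing fraction of the individuals are at distance at least $d_0$ from $Z$, where $d_0/\log\frac1{1-\bar p}\to\infty$.
\end{itemize}
Then, uniformly over equilibria,
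\begin{equation}\label{eq:elite}
1-\rho\ge\tfrac15\,\Phi\big(1-e^{-\eta/(2K)}\big)-o(1)\,.
\end{equation}
\end{proposition}

This is the lower bound of Proposition~\ref{prop:ceiling} with $\bar p$ replaced by $e^{-\eta/(2K)}$. It stays away from zero for every $\eta>0$, although $\bar p\to1$ and the elite is a vanishing fraction of the population. The proof is in Appendix~\ref{app:elite}.

\section{Illustrative cases}

\subsection{The linear cost}

For the cost \eqref{eq:linear}, the expression in braces in Eq.~\eqref{eq:bellman} is $\pi_x+\sum_y(p_yu_y-|p_y|\pi_x/\bar p)$ for individual $x$. A maximizer places weight only where the return per unit of weight is non-negative and largest. Therefore
\begin{equation}\label{eq:arrow}
x\to y\quad\Longrightarrow\quad|u_y|=\max_{z\in\partial_x}|u_z|\quad\text{and}\quad u_x=h_x+\bar p\,|u_y|\,.
\end{equation}
This determines the shape of the loops for every $\bar p$, with no restriction on degrees or on the signs of the statuses.

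\begin{proposition}\label{prop:couples}
With free attitudes and the linear cost, reciprocity is confined to couples. For Lebesgue almost every $(h_i)\in\mathbb R^n$, in every equilibrium of every game, each strongly connected component of the arrows has at most two members. Hence $\rho\le\frac1n\sum_i1/k_i$.
\end{proposition}
\begin{proof}
Let $x_0\to x_1\to\cdots$ be a closed walk, repeated periodically. Since $x_r\in\partial_{x_{r+1}}$, Eq.~\eqref{eq:arrow} gives $|u_{x_{r+2}}|\ge|u_{x_r}|$, and periodicity forces equality. If the walk visits three or more individuals, then some three consecutive ones $x,y,z$ are distinct. Put $a=|u_x|=|u_z|$ and $c=|u_y|$. Then
\[
a=|h_x+\bar pc|\,,\qquad c=|h_y+\bar pa|\,,\qquad a=|h_z+\bar pc|\,.
\]
By contraction, the first two equations determine $(a,c)$ from $(h_x,h_y)$. The third then leaves at most two values for $h_z$. This is a null set of statuses which does not depend on the game, and there are finitely many triples. Outside these sets each individual has at most one neighbor with $\ell_{i,j}\neq0$.
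\end{proof}

On networks of bounded degree, with independent positive statuses drawn from a common law without atoms, Proposition~\ref{prop:main} adds that even the couples become rare as $n\to\infty$ and $\bar p\to1$.

\subsection{Lattices}

Consider the $d$-dimensional periodic lattice. A community $G$ of at most $n/2$ members has at least a constant times $|G|^{1-1/d}$ outside ties~\cite{bollobas}, and cubes attain this order. Minimizing $|G|^{-1/d}+\kappa(|G|-1)$ gives $\Phi(\kappa)\asymp\kappa^{1/(d+1)}$ for $\kappa\le1$ and $n$ large, with constants that depend only on $d$. So the least possible deficit of mutual help in a large society is
\[
1-C^*\asymp(1-\bar p)^{1/(d+1)}\,.
\]

The generalized preferences of Ref.~\cite{felix} divide care equally among all neighbors. At high statuses everybody uses her full capacity, and Eq.~\eqref{eq:alpha} gives $s_{i,j}=H_{j,i}$. As $n\to\infty$ and then $\bar p\to1$, this tends to P\'olya's return probability for the simple random walk. Impartial care therefore yields full effort for $d\le2$, but only about $0.34$ of it for $d=3$.

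Now let attitudes be free, with $q_i=\frac12\sum_jp_{i,j}^2$ and $1-\bar p=n^{-2}$. Fix $\sigma\in(0,1]$, and consider the favor game with stakes $\chi\le\sigma/(12d)$. We may take $L=1$ and $\Pi=K=2$.

If all statuses equal $3$, equal division of the full capacity is an equilibrium. Indeed, everybody is then equally happy, and equal division minimizes the cost. The mean time for the simple random walk to reach a given neighbor is $n-1$. So $s_{i,j}=H_{j,i}\ge1-(1-\bar p)(n-1)$, and $C\ge1-2/n$.

Next raise the status by $\sigma$ inside a single cube $Z$ of side $a=\lceil8d/\sigma\rceil$. Let $\theta^*=1-\bar p^{\,2}/(4d)$ be the value of $1-q_i$ under equal division. Then $\bar r\le3+\theta^*+3d\chi$. In Eq.~\eqref{eq:adv} use the simple random walk within the cube. Its stationary distribution gives mass at most $2d/a$ to the faces, so the left side is at least $3+\sigma+\theta^*-2d/a$. Hence $Z$ has advantage $\sigma/2$. Condition {\it iii)} of Proposition~\ref{prop:elite} holds with $d_0=n^{1/(2d)}$, and so every equilibrium satisfies
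\[
1-C\ge c_d\,\sigma^{1/(d+1)}-o(1)
\]
for a constant $c_d>0$. A small gift to a bounded number of people has eliminated every nearly efficient equilibrium of an arbitrarily large society.

\subsection{Complete, planar and tree-like networks}

On the complete graph $\cut=1-\size/(n-1)$, so $\Phi(\kappa)=\min\{1,\kappa(n-1)\}$. Nearly full mutual help is possible exactly when $n(1-\bar p)$ is small.

For any sequence of networks, taking $\kappa=(1-\bar p)^2$ in Eq.~\eqref{eq:ceiling} gives the exact identity
\begin{equation}\label{eq:limit}
\lim_{\bar p\to1}\limsup_{n\to\infty}\,(1-C^*)=\lim_{\kappa\to0}\limsup_{n\to\infty}\Phi(\kappa)\,.
\end{equation}
For planar networks of bounded degree the right side is zero, by the separator theorem~\cite{lipton}. For $k$-regular networks whose girth tends to infinity it is $1-2/k$. Indeed, a community of bounded size is then a forest and has fewer ties than members, and cutting a spanning tree into large bounded pieces approaches this bound. On such networks no choice of costs, statuses or attitudes raises mutual help above $2/k$ in the limit.

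\section{Conclusions}

Positive statuses eliminate spite, as Ref.~\cite{felix} showed. Mutual help needs more, because care has to return to the person who gives it. Under the assumptions of Proposition~\ref{prop:main}, free choice and unequal status together prevent this. Neither does so alone. The lattice with equal statuses has a nearly efficient equilibrium with free attitudes, and the communities of Proposition~\ref{prop:ceiling} work at all high statuses. In this model, then, the alternative to a Leviathan includes a restriction on whom one may care about. This agrees with the first of Ostrom's design principles, which asks for clearly defined boundaries~\cite{ostrom}.

These results have limits. They concern mutual help: when a single act benefits all neighbors, as in the common good game of Ref.~\cite{felix}, devotion to one of them can benefit the others as a by-product. They concern material cooperation, and they do not say that people are unhappy without it. We have required attitudes to be globally optimal, so the merely local optima that gradient adjustment can reach under non-convex costs are not covered. For thin-tailed statuses and $\Delta>0$, the bound \eqref{eq:main} is small only when $\bar p$ is very close to one. Finally, we have not settled the case of non-linear costs with independent statuses confined to a narrow interval, which falls between Propositions~\ref{prop:main} and~\ref{prop:elite}.

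The results also suggest how to tell {\it homo-felix} from an individual who cares directly about the payoffs of her neighbors. In the favor game, the help given by the latter depends only on her own weights. For {\it homo-felix} it depends on the large-scale structure of the network and on the status of people she has never met.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\paragraph{Three inequalities.}
Fix an equilibrium. Taking $\vec p=0$ in Eq.~\eqref{eq:bellman} shows that $u_x\ge h_x>0$ for all $x$. Setting a negative weight to zero would then be a strict improvement, so $\hat P\ge0$. Put $v_x=u_x-h/(1-\bar p)$. We claim that
\begin{align}
v_x&\ge\xi_x+\bar p\,v_y&&\text{if }y\in\partial_x\,,\label{eq:a}\\
v_y&\ge v_z-\Delta&&\text{if }x\to y\text{ and }z\in\partial_x\,,\label{eq:b}\\
v_x&\le\xi_x+\Delta+\bar p\,v_y&&\text{if }x\to y\,.\label{eq:c}
\end{align}
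The first holds because $x$ can place the weight $\bar p$ on $y$, and the payoff term in Eq.~\eqref{eq:bellman} is non-negative. For the second, transferring $p_{x,y}$ from $y$ to $z$ changes the expression in braces by at least $p_{x,y}(u_z-u_y-L\Pi)$. This cannot be positive, so $u_z\le u_y+L\Pi$. The third follows from
\[
u_x\le h_x+\Pi+\bar p\max_{z\in\partial_x}u_z\le h_x+\Pi+\bar p\,(u_y+L\Pi)\,.
\]
For the linear cost, Eq.~\eqref{eq:arrow} gives \eqref{eq:b} and \eqref{eq:c} with $\Delta=0$.

The rest of the proof uses only these inequalities, in which neither $h$ nor the strategies appear.

\paragraph{A criterion for lying on no loop.}
Call $x$ {\it high} if $\xi_x>t$, and {\it low} otherwise. Call $i$ {\it ordinary} if, on every self-avoiding path of the network that starts at $i$, fewer than one third of the vertices are high. The one-vertex path is included. In particular, an ordinary individual and all her neighbors are low.

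\begin{lemma}\label{lem:noloop}
If $i$ is ordinary and $(1-\bar p)v_i>t+2\Delta$, then $i$ lies on no loop.
\end{lemma}
\begin{proof}
Let $\gamma=(1-\bar p)v_i-t-\Delta$, so that $\gamma>\Delta\ge0$. If $x\to y$, $x$ is low and $v_x\ge v_i$, then \eqref{eq:c} gives $\bar p(v_y-v_x)\ge(1-\bar p)v_x-t-\Delta\ge\gamma$, and so
\begin{equation}\label{eq:up}
v_y\ge v_x+\gamma\,.
\end{equation}
For any two consecutive arrows $x\to y\to z$ we have $x\in\partial_y$, and \eqref{eq:b} gives
\begin{equation}\label{eq:down}
v_z\ge v_x-\Delta\,.
\end{equation}

Suppose that $i=x_0\to x_1\to\cdots\to x_m=i$, with $x_0,\dots,x_{m-1}$ distinct. Travel along this loop from $x_0$, advancing by one place from a low vertex and by two places from a high one. The vertex $x_{m-1}$ is a neighbor of $i$, so it is low, and the journey ends exactly at $x_m$.

We show by induction that $v_{x_r}>v_i$ at every position $r\ge1$ that is reached. Suppose that $r$ is reached after $a$ single and $b$ double moves, so that $r=a+2b$. The path $x_0,\dots,x_{r-1}$ contains at least $b$ high vertices. Hence $b<r/3$, which means $a>b$. At all earlier positions reached we have $v\ge v_i$, so \eqref{eq:up} and \eqref{eq:down} give
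\[
v_{x_r}\ge v_i+a\gamma-b\Delta>v_i\,.
\]
At $r=m$ this is a contradiction.
\end{proof}

\paragraph{Most individuals are ordinary.}
We count paths as in a Peierls argument. Let $\epsilon=\Pr(\xi>t)$. There are at most $D^{r-1}$ self-avoiding paths from $i$ with $r$ vertices. For $r\in\{3j-2,3j-1,3j\}$, a third of the vertices are high only if at least $j$ are, which has probability at most $2^{3j}\epsilon^j$. Also $D^{3j-3}+D^{3j-2}+D^{3j-1}\le D^{3j}$. So $i$ fails to be ordinary with probability at most
\[
\min\Big\{1,\sum_{j\ge1}(8D^3\epsilon)^j\Big\}\le16D^3\epsilon\,.
\]

\paragraph{Most individuals are within reach of a privileged pair.}
Since the network is connected and $R<n$, it contains a tree with $R$ edges that includes $i$. Choosing edges of this tree greedily gives at least $R/(2D)$ disjoint edges, with all endpoints within distance $R$ of $i$. By independence, the probability that none of them has $\xi\ge T$ at both ends is at most the second term of Eq.~\eqref{eq:main}.

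Suppose that $\{y,z\}$ is such an edge. Applying \eqref{eq:a} in both directions gives $v_y\ge T/(1-\bar p)$. Applying it along a path from $i$ to $y$ gives
\[
(1-\bar p)v_i\ge\bar p^{\,R}\,T>t+2\Delta\,.
\]
Lemma~\ref{lem:noloop} now proves Eq.~\eqref{eq:main}. The exceptional event depends only on the network and on the $\xi_x$, so it is the same for all games, all equilibria and all $h$.

\paragraph{The limit.}
In case {\it i)}, take $t$ large and $T=t+2\Delta+1$. In case {\it ii)}, take $t<T$ with $\Pr(\xi>t)$ small and $\Pr(\xi\ge T)>0$, which is possible because $\xi$ has no atoms. In both cases the first term of Eq.~\eqref{eq:main} is as small as we wish, and $T>t+2\Delta$. Next fix $R$ so large that the second term is small. The conditions $R<n$ and $\bar p^{\,R}T>t+2\Delta$ hold once $n$ is large and $\bar p$ is close to one. Averaging over $i$ and applying Markov's inequality and Proposition~\ref{prop:loop} completes the proof. \qed

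\paragraph{A single privileged individual.}
In the setting of \eqref{eq:one}, two applications of \eqref{eq:a} give $v_z\ge\xi_z+\bar p^{\,2}v_z$, so $(1-\bar p)v_z\ge\xi_z/2$. Hence $(1-\bar p)v_i\ge\bar p^{\,\diam}\xi_z/2>t+2\Delta$ for all $i$. Only $z$ is high, so everybody at distance three or more from $z$ is ordinary, and Lemma~\ref{lem:noloop} applies.

\section{Proof of Proposition~\ref{prop:ceiling}}\label{app:ceiling}

\subsection{From loops to communities}

Since $C\le\rho$, the lower bound is the case $\lambda=\bar p$ of the following lemma.

\begin{lemma}\label{lem:partition}
Let $\hat P$ be any real $n\times n$ matrix with $\sum_j|p_{i,j}|\le\lambda$ for all $i$, where $0<\lambda<1$, and define $\rho$ by Eq.~\eqref{eq:rho}. Then, for every $\kappa>0$,
\[
\Phi(\kappa)\le\Big(1+\frac{4\kappa}{1-\lambda}\Big)(1-\rho)\,.
\]
\end{lemma}
\begin{proof}
Replacing the entries by their absolute values, and then increasing them, can only increase each $|H_{i,j}|$. So we may assume that $\hat P=\lambda\hat W$ with $\hat W$ stochastic. By continuity we may also assume that all entries of $\hat W$ are positive. Let $\mu>0$ be its stationary distribution. Then
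\begin{equation}\label{eq:sums}
\sum_jb_{i,j}=\frac1{1-\lambda}\,,\qquad\sum_i\mu_ib_{i,j}=\frac{\mu_j}{1-\lambda}\,.
\end{equation}
Consider a walk that starts from $\mu$, moves according to $\hat W$, and stops with probability $1-\lambda$ before each step. By Eqs.~\eqref{eq:H} and \eqref{eq:sums}, it visits $i$ with probability
\[
\Lambda_i=\sum_x\mu_xH_{x,i}=\frac{\mu_i}{(1-\lambda)b_{i,i}}>0\,.
\]
Take an infinite sequence of independent such walks, and assign each individual to the first walk that visits her. This defines a random partition $\mathcal G$. Two individuals share a community exactly when the first walk that visits either of them visits both. So, for $i\ne j$,
\begin{equation}\label{eq:same}
\Pr[G(i)=G(j)]=\frac{\Pr(\text{a walk visits both})}{\Pr(\text{a walk visits at least one})}\,.
\end{equation}

{\it Few ties are cut.} By the Markov property at the first visit to $\{i,j\}$, the ratio \eqref{eq:same} is at least $\min\{H_{i,j},H_{j,i}\}\ge\ell_{i,j}$. Hence $\mathbb E\cut(\mathcal G)\le1-\rho$.

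{\it Communities are small.} The ratio \eqref{eq:same} is at most $A_{i,j}+A_{j,i}$, where
\[
A_{i,j}=\frac{\Lambda_iH_{i,j}}{\max\{\Lambda_i,\Lambda_j\}}
=\min\Big\{\frac{b_{i,j}}{b_{j,j}}\,,\,\frac{\mu_ib_{i,j}}{\mu_jb_{i,i}}\Big\}
\le\frac{b_{i,j}}{b_{i,i}}+\frac{\mu_ib_{i,j}}{\mu_jb_{j,j}}\,.
\]
For the inequality, use the first entry of the minimum if $b_{j,j}\ge b_{i,i}$ and the second otherwise. By Eq.~\eqref{eq:sums}, each of the two terms on the right has sum $(1-\lambda)^{-1}\sum_i1/b_{i,i}$ over all pairs $(i,j)$. Therefore
\[
\mathbb E\size(\mathcal G)=\frac1n\sum_{i\ne j}\Pr[G(i)=G(j)]\le\frac4{1-\lambda}\cdot\frac1n\sum_i\frac1{b_{i,i}}\,.
\]
By Eq.~\eqref{eq:H}, $1-1/b_{i,i}$ is the probability that a walk from $i$ returns to $i$. One way to return is to visit $j$ and come back, so $1/b_{i,i}\le1-\ell_{i,j}$ for every $j\ne i$. Hence $\mathbb E\size(\mathcal G)\le4(1-\rho)/(1-\lambda)$.

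The lemma follows because $\Phi(\kappa)\le\mathbb E[\cut(\mathcal G)+\kappa\size(\mathcal G)]$.
\end{proof}

\subsection{From communities to loops}

Let $\mathcal G$ attain $\Phi(2(1-\bar p))$. Its communities are connected, since splitting one into connected components would reduce the size without changing the cut. Give each tie the weight $\omega_{i,j}=1/k_i+1/k_j$. For symmetric $f$ we then have $\langle f\rangle=\frac1n\sum_{\{i,j\}}\omega_{i,j}f_{i,j}$, where the sum runs over ties.

If $i$ is alone in her community, let $\mathcal A_i=\{0\}$. Otherwise put $\omega_i=\sum_{j\in\partial_i\cap G(i)}\omega_{i,j}$, and let $\omega_{\min}$ be the least of these numbers. Individual $i$ chooses $p_i\in[-\bar p,\bar p]$, with
\[
p_{i,j}=p_i\,\frac{\omega_{i,j}}{\omega_i}\quad\text{for }j\in\partial_i\cap G(i)\,,\qquad
q_i=\Big(1-\frac{\omega_{\min}}{2\omega_i}\Big)\frac{|p_i|}{\bar p}\,,
\]
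and with no weight on anybody else. If all $h_j>\Pi/\bar p$, then all $u_j>\Pi/\bar p$ by Eq.~\eqref{eq:bellman}, and the expression in braces is strictly increasing in $p_i$. So, whatever the strategies, the equilibrium attitudes are $p_i=\bar p$, with $\theta_i=\omega_{\min}/(2\omega_i)$.

The matrix $(\omega_ip_{i,j})$ is symmetric, so $\omega_ib_{i,j}=\omega_jb_{j,i}$ within a community. Eq.~\eqref{eq:alpha} then gives $\alpha_{i,j}=b_{j,i}/b_{i,i}=H_{j,i}\in[0,1]$ within a community, and $\alpha_{i,j}=0$ across communities.

Fix a community $G$ with $|G|\ge2$, and let $\Omega=\sum_{i\in G}\omega_i\le2|G|$. Let $\tau_{j,i}$ be the mean time to reach $i$ from $j$ for the walk on $G$ with transition probabilities $\omega_{i,j}/\omega_i$ and no stopping. Since $1-\bar p^{\,m}\le(1-\bar p)m$, we have $1-H_{j,i}\le(1-\bar p)\tau_{j,i}$. The mean return time to $i$ is the inverse $\Omega/\omega_i$ of its stationary probability~\cite{levinperes}, so $\sum_{j\in\partial_i\cap G}\omega_{i,j}\tau_{j,i}=\Omega-\omega_i$. The sum of this over $i\in G$ is $\Omega(|G|-1)\le2|G|(|G|-1)$. Adding over communities,
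\begin{equation}\label{eq:inside}
\frac1n\sum_i\sum_{j\in\partial_i\cap G(i)}\omega_{i,j}(1-\alpha_{i,j})\le2(1-\bar p)\size(\mathcal G)\,.
\end{equation}
The favor game has the unique equilibrium $s_{i,j}=\alpha_{i,j}$. On ties within communities use $1-s_{i,j}s_{j,i}\le(1-s_{i,j})+(1-s_{j,i})$. This gives
\[
1-C\le\cut(\mathcal G)+2(1-\bar p)\size(\mathcal G)=\Phi\big(2(1-\bar p)\big)\,,
\]
which completes the proof of Eq.~\eqref{eq:ceiling}. The factor of ten follows on taking $\kappa=1-\bar p$ and using $\Phi(2\kappa)\le2\Phi(\kappa)$. \qed

\paragraph{Other games.}
Let the same society play a game with convex strategy sets, differentiable payoffs in $[0,\Pi]$ and a concave total payoff $V=\sum_i\pi_i$. Suppose that externalities satisfy $|\nabla_{s_i}\pi_j(\mathbf s)\cdot(s_i'-s_i)|\le M\omega_{i,j}$ for all neighbors $i,j$ and all $\mathbf s,s_i'$. At an equilibrium $\mathbf s$, the derivative of the objective \eqref{eq:alpha} in the direction $s_i'-s_i$ is at most zero. So for every profile $\mathbf s'$,
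\[
V(\mathbf s')-V(\mathbf s)\le\sum_i\nabla_{s_i}V\cdot(s_i'-s_i)\le M\sum_i\sum_{j\in\partial_i}\omega_{i,j}(1-\alpha_{i,j})\le4Mn\,\Phi(1-\bar p)\,.
\]
The last step uses Eq.~\eqref{eq:inside} and the fact that ties across communities contribute $2n\cut(\mathcal G)$ to the double sum.

\section{Proof of Proposition~\ref{prop:elite}}\label{app:elite}

Fix an equilibrium. As in Appendix~\ref{app:main}, $u_x\ge h_x>K$ and $\hat P\ge0$. The derivative of the expression in braces in Eq.~\eqref{eq:bellman} with respect to $p_y$ is at least $u_y-L\Pi>0$, so everybody uses her full capacity. Also $u_x\ge\bar p\,u_y$ for neighbors, and $(1-\bar p)\max_xu_x\le\bar h+\Pi$. Hence
\begin{equation}\label{eq:lip}
|u_x-u_y|\le\bar h+\Pi\qquad\text{for }y\in\partial_x\,.
\end{equation}

\paragraph{The elite raises everybody's happiness.}
By Eq.~\eqref{eq:bellman}, $u_z\ge r_z(\bar p\,\vec w_z,\mathbf s)+\bar p\,\vec w_z\cdot\mathbf u$ for $z\in Z$. Averaging with respect to $\nu$ and using Eq.~\eqref{eq:adv} gives $(1-\bar p)\sum_z\nu_zu_z\ge\bar r+\eta$. So $(1-\bar p)u_x\ge\bar p^{\,\diam}(\bar r+\eta)$ for all $x$. Since $\bar r\le\bar h+\Pi$ and $\bar p^{\,\diam}\to1$, far enough along the sequence we have
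\begin{equation}\label{eq:gap}
(1-\bar p)u_x\ge\bar r+\eta/2\qquad\text{for all }x\,.
\end{equation}

\paragraph{An effective capacity to care.}
Put $\psi_x=e^{-\bar pu_x/K}$ and $\lambda=e^{-\eta/(2K)}$. This substitution linearizes control problems whose cost is a relative entropy~\cite{todorov}. For a general smooth cost it yields an inequality.

Fix $x\notin Z$ and write $\vec p_x=\bar p\,\vec a$, where $\vec a$ is a probability vector. On the simplex, the function $f(\vec a\,')=r_x(\bar p\,\vec a\,',\mathbf s)+\bar p\,\vec a\,'\cdot\mathbf u$ has its maximum $u_x$ at $\vec a$. If $\vec a\,'$ has the same support as $\vec a$, the derivative of $f$ at $\vec a$ in the direction $\vec a\,'-\vec a$ vanishes. Taylor's theorem and Pinsker's inequality then give
\[
\bar r+\bar p\,\vec a\,'\cdot\mathbf u\ \ge\ f(\vec a\,')\ \ge\ u_x-\frac K2\|\vec a\,'-\vec a\|_1^2\ \ge\ u_x-K\KL(\vec a\,'\|\vec a)\,,
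\]
where $\KL$ is the relative entropy. Choose $a'_y=a_y\psi_y/S$, with $S=\sum_ya_y\psi_y$. Then $\bar p\,\vec a\,'\cdot\mathbf u+K\KL(\vec a\,'\|\vec a)=-K\log S$. Together with Eq.~\eqref{eq:gap}, this gives
\[
S\le e^{(\bar r-u_x)/K}=\psi_x\,e^{-[(1-\bar p)u_x-\bar r]/K}\le\lambda\psi_x\,.
\]

Define $\tilde p_{x,y}=p_{x,y}\psi_y/\psi_x$. We have shown that the rows of this matrix outside $Z$ sum to at most $\lambda$. Its path sums are $\tilde b_{x,y}=b_{x,y}\psi_y/\psi_x$, so it has the same reciprocities $\ell_{i,j}$ as $\hat P$.

\paragraph{Paths through the elite are negligible.}
Let $\hat Q$ be obtained from $(\tilde p_{x,y})$ by setting the rows and columns of $Z$ to zero, and denote its path sums by $b^Q_{i,j}$. For $i,j\notin Z$, the difference $\tilde b_{i,j}-b^Q_{i,j}$ is the weight of the paths from $i$ to $j$ that meet $Z$. Split each such path at its first and last visits to $Z$.

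Let $d_i$ be the distance from $i$ to $Z$, and let $\Gamma=e^{(\bar h+\Pi)/K}$. By Eq.~\eqref{eq:lip}, $\psi_y/\psi_x\le\Gamma$ for neighbors. The first pieces take at least $d_i$ steps, all from outside $Z$, so their total weight is at most $\lambda^{d_i}/(1-\lambda)$. Since $Z$ is connected, the middle pieces from a given point have total weight at most $\Gamma^{|Z|}/(1-\bar p)$. The last pieces from a given point take one step from $Z$ and at least $d_j-1$ steps from outside, so their total weight is at most $\Gamma\lambda^{d_j-1}/(1-\lambda)$. Therefore
\[
0\le\tilde b_{i,j}-b^Q_{i,j}\le\frac{\Gamma^{|Z|+1}\,\lambda^{d_i+d_j-1}}{(1-\lambda)^2(1-\bar p)}\,.
\]
The constants $\lambda$ and $\Gamma$ are fixed and $|Z|$ is bounded. By condition {\it iii)}, the right side tends to zero uniformly over $d_i,d_j\ge d_0-1$.

Since $b^Q_{i,i}\ge1$ and $b^Q_{i,j}\le1/(1-\lambda)$, Eq.~\eqref{eq:rho} gives $\ell_{i,j}\le\ell_{i,j}(\hat Q)+o(1)$ whenever $d_i\ge d_0$ and $j\in\partial_i$. The remaining individuals are a vanishing fraction, so $\rho\le\rho(\hat Q)+o(1)$. Lemma~\ref{lem:partition}, applied to $\hat Q$ with $\kappa=1-\lambda$, gives $1-\rho(\hat Q)\ge\Phi(1-\lambda)/5$. This proves Eq.~\eqref{eq:elite}. \qed

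\end{document}
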